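# Reductio ad Absurdum and Multiple Roots: A Criterion for Direct Proofs of Horn Theorems in Plane Geometry

Claude

*Autonomous unpublished manuscript*

**Abstract.** In 1852 Sylvester asked which theorems of geometry require *reductio ad absurdum*, and conjectured that they are those whose analytic proof rejects some root of an equation. We answer the question for Horn theorems of Euclidean plane geometry. We call a proof *direct* if it is an intuitionistic derivation, with no stability axioms, from Hilbert's axioms of incidence, order, and congruence, cotransitivity of distinctness, and affirmative forms of four of Euclid's assumptions, including the parallel postulate. A theorem has a direct proof exactly when, locally at every admissible real solution, its conclusion lies in the ideal generated by its hypotheses. This criterion is decidable, and under this reading of "direct" it refutes both halves of Sylvester's conjecture. We also show that no finite set of Horn theorems, added as axioms, makes all the others direct.

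## 1. Introduction

The Steiner-Lehmus theorem says that a triangle with two equal internal bisectors is isosceles. Sylvester [19] observed that all the proofs known to him were indirect, and he proposed a general explanation. Granting the basic propositions that underlie analytic geometry, he conjectured that an affirmative theorem requires *reductio ad absurdum* if and only if its analytic proof rejects some roots of an equation as imaginary or inadmissible.

Later work has concentrated on his example. Conway and Ryba [6] argued that it has no proof by equality chasing. Pambuccian [16] showed that it has a direct proof in a classical sequent calculus. Kellison [10] gave a machine-checked proof in constructive logic. Kellison defines congruence as a negation, so two segments may be proved congruent by refuting both inequalities between them. Beeson [2] obtains the same freedom from stability axioms. This step is constructively legitimate, but it is the step that Sylvester regarded as indirect. Once it is allowed for every atomic relation, his distinction between theorems disappears.

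In this paper, congruence is primitive and is not assumed stable. We fix an intuitionistic theory $\mathsf H$ built from Hilbert's and Euclid's axioms, and consider *propositions*, meaning Horn statements about finite figures. We prove the following.

- A true proposition is derivable in $\mathsf H$ if and only if a decidable condition of local ideal membership holds (Theorem 5.1). Inadmissible roots play no part. Only a *multiple admissible* root can force an indirect proof.
- The Steiner-Lehmus theorem and its extension to $n$-sectors are derivable, although their analytic proofs reject roots. A theorem whose only equation is $t^2=0$ is not derivable (Section 5.2).
- No finite set of true propositions, added to $\mathsf H$, yields all the others. An explicit infinite sequence does, and we determine all implications between its members (Theorem 6.1).

Planes with nilpotent coordinates go back to Hjelmslev [9], and their intuitionistic use appears in Kock [11]. Kryftis [12] constructively coordinatized affine and projective planes over local rings. Kühne and Larson [13] studied incidence theorems valid over all rings and reduced this validity to Artinian local rings. Beeson used double negation translations [2] and Kripke models [3] in Euclidean geometry. The translation of theorems into polynomial equations is standard [5]. Our contribution is the exact correspondence between the algebra and synthetic proofs without *reductio*.

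Sections 2–4 give the logic, language, and axioms. The main theorems are proved in Sections 5 and 6, using the coordinatization of Section 7 and the models of Section 8. Our metatheory is classical, and the proofs have not been machine-checked.

## 2. Direct Proof, Stability, and Negation

*Reductio ad absurdum* infers $\varphi$ from a refutation of $\neg\varphi$. Intuitionistic logic omits this rule, but still allows $\neg\varphi$ to be proved by refuting $\varphi$. A formula is *stable* if $\neg\neg\varphi\to\varphi$.

**Definition 2.1.** A *direct proof* is a derivation in intuitionistic first-order logic with equality from the axioms $\mathsf H$ of Section 4.

Negative statements never need *reductio*. Call a formula *$\forall$-free* if it contains no universal quantifier.

**Lemma 2.2.** *Let $\Delta$ consist of $\forall$-free formulas and universal closures of such formulas, and let $\varphi$ be $\forall$-free. If $\neg\varphi$ follows classically from $\Delta$, then it follows intuitionistically.*

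*Proof.* Kuroda's translation [14] places $\neg\neg$ in front of a formula and after each universal quantifier. It turns classical derivations into intuitionistic ones. Each member of $\Delta$ implies its own translation, and the translation $\neg\neg\neg\varphi$ of the conclusion implies $\neg\varphi$. ∎

## 3. Geometric Primitives and Propositions

### 3.1 Atomic and Defined Relations

There are two sorts, points and lines. The atomic relations are equality, incidence $a\in l$, strict betweenness $B(abc)$, segment congruence $ab\cong cd$, and angle congruence $abc\cong_a def$. We write $a\ne b$ for $\neg(a=b)$, and put

$$\mathrm{Col}(abc):=a\neq b\wedge\exists l\,(a,b,c\in l),\qquad \mathrm{Tri}(abc):=a\ne b\wedge\neg\mathrm{Col}(abc).$$

The point $x$ lies on the *ray* $ab$ if $\mathrm{Col}(abx)$, $x\ne a$, and $\neg B(xab)$. Two points off $l$ are on *opposite sides* of $l$ if a point of $l$ is between them. They are on the *same side* if they are not on opposite sides. Two lines *cross* if they are distinct and have a common point.

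The angle $abc$ is *right* if $abc\cong_a dbc$ for some $d$ with $B(abd)$. Two lines are *perpendicular*, $l\perp m$, if they contain the two arms of a right angle. They are *parallel*, $l\parallel m$, if they have a common perpendicular. Parallel lines may coincide.

### 3.2 Propositions and Their Equations

For points with coordinates, put
$$D(ab)=(a-b)\cdot(a-b),\qquad \langle abc\rangle=(a-b)\cdot(c-b),\qquad [abc]=\det(b-a,c-a).$$
Each angle $abc$ has an auxiliary unknown $\rho_{abc}$, the product of the lengths of its arms, subject to
$$\rho_{abc}^2=D(ab)D(cb),\qquad \rho_{abc}>0.\tag{1}$$
The *basic formulas* and their translations are as follows.

| Formula | Equations ($=0$) | Inequalities ($>0$) |
|---|---|---|
| $a=b$ | $a_1-b_1,\ a_2-b_2$ | none |
| $a\ne b$ | none | $D(ab)$ |
| $\mathrm{Tri}(abc)$ | none | $[abc]^2$ |
| $\mathrm{Col}(abc)$ | $[abc]$ | $D(ab)$ |
| $B(abc)$ | $[abc]$ | $-\langle abc\rangle$ |
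| $ab\cong cd$ | $D(ab)-D(cd)$ | $D(ab)$ |
| $abc\cong_a def$ | $\langle abc\rangle\rho_{def}-\langle def\rangle\rho_{abc}$ | $[abc]^2,\ [def]^2$ |

**Definition 3.1.** A *proposition* is the universal closure of an implication $A_1\wedge\dots\wedge A_m\to A_0$ between basic formulas. It is *true* if it holds in $\mathbb R^2$.

Hypotheses about circles, midpoints, right angles, and parallels are expressed using auxiliary points.

Let $z$ list the coordinates and auxiliary unknowns of a proposition. We count the conditions (1), for all its angles, among its hypotheses. Let $\mathfrak a\subseteq\mathbb Q[z]$ be the ideal generated by the equations of the hypotheses. Let $\mathfrak c$ be the ideal generated by the equations of the conclusion.

**Definition 3.2.** An *admissible root* is a real zero of $\mathfrak a$ that satisfies the inequalities of the hypotheses.

**Definition 3.3.** Let $A$ be a commutative local $\mathbb R$-algebra with residue field $\mathbb R$. An element is *positive* if its residue is positive. We call $A$ a *test ring* if every positive element is a square. A true proposition *holds over* $A$ if $\mathfrak c$ vanishes at every solution in $A$ of the equations and inequalities of its hypotheses.

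A *Weil algebra* is a finite-dimensional commutative local $\mathbb R$-algebra with residue field $\mathbb R$. It is a test ring, by the binomial series. An example is the ring of dual numbers $\mathbb R[\varepsilon]/(\varepsilon^2)$.

## 4. Axioms

### 4.1 Incidence, Order, and Congruence

These are Hilbert's axioms [8], essentially in the form given by Hartshorne [7]. Pasch's axiom is stated as plane separation. We add the classically trivial axiom I3, whose counterpart for apartness is assumed in [10].

- **I1.** Two distinct points lie on exactly one line.
- **I2.** There is a line. Every line contains two distinct points and misses some point.
- **I3.** If $a\ne b$, then $c\ne a$ or $c\ne b$.
- **B1.** If $B(abc)$, then $B(cba)$, and $a,b,c$ are pairwise distinct points of a line.
- **B2.** If $a\neq b$, then $B(abc)$ for some $c$.
- **B3.** Of three pairwise distinct points of a line, exactly one is between the other two.
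- **B4.** If $a,b$ are on opposite sides of $l$ and $c\notin l$, then $c$ is opposite to $a$ or to $b$.
- **C1.** Congruence is an equivalence relation on pairs of distinct points, and holds only between such pairs. For these, $ab\cong ba$.
- **C2.** Given $c\ne d$, exactly one point $x$ of a ray $ab$ satisfies $ax\cong cd$.
- **C3.** If $B(abc)$, $B(a'b'c')$, $ab\cong a'b'$, and $bc\cong b'c'$, then $ac\cong a'c'$.
- **C4.** Angle congruence is an equivalence relation on triples satisfying $\mathrm{Tri}$, and holds only between such triples. For these, $abc\cong_a cba$, and $abc\cong_a a'bc'$ when $a',c'$ lie on the rays $ba,bc$.
- **C5.** Given an angle and a point $d$ off a line $ab$, there is a point $c$ on the same side as $d$ with $abc$ congruent to that angle. Every such point lies on the ray $bc$.
- **C6 (SAS).** If two sides and the included angle of one triangle are congruent to those of another, then so are the remaining side and angles.

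### 4.2 Euclid's Assumptions

- **E1.** If $l\ne m$ and the points $a,b$ lie on both lines, then $a=b$.
- **E2.** All right angles are congruent.
- **E3.** Let $l\parallel m$. Every line that crosses $l$ meets $m$. If $a,b\in l$, $c,d\in m$, $b\ne c$, and $a,d$ are on opposite sides of the line $bc$, then $abc\cong_a bcd$.
- **E4.** If $B(ofq)$, then every line through $f$ contains a point $p$ with $op\cong oq$.

These axioms together form $\mathsf H$. Axiom E3 is the parallel postulate in affirmative form. We avoid Playfair's form because it infers an equality of lines from the negative hypothesis that they miss a third line.

After existence and uniqueness are separated, each axiom is the universal closure of a $\forall$-free formula. The classical models of $\mathsf H$ are the Cartesian planes over ordered fields in which positive elements are squares [7, §§16, 21].

## 5. The Criterion

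### 5.1 Statement and Proof

For a real point $\xi$, let $\mathfrak m_\xi\subset\mathbb R[z]$ be its maximal ideal, and let $\mathcal O_\xi$ be the localization at $\mathfrak m_\xi$.

**Theorem 5.1.** *For a true proposition $S$, the following are equivalent.*

1. *$S$ has a direct proof.*
2. *$S$ holds over every Weil algebra.*
3. *$\mathfrak c\subseteq\mathfrak a\,\mathcal O_\xi$ for every admissible root $\xi$.*
4. *Some $u\in\mathbb Q[z]$ vanishes at no admissible root and satisfies $u\mathfrak c\subseteq\mathfrak a$.*

*Whether a proposition has a direct proof is decidable.*

*Proof.* (1)⇒(2) follows from Theorem 8.1.

(2)⇒(3). For $k\ge1$, the ring $W=\mathbb R[z]/(\mathfrak a\mathbb R[z]+\mathfrak m_\xi^k)$ is a Weil algebra. The image of $z$ in $W$ satisfies the equations of the hypotheses. It satisfies their inequalities because its residue is $\xi$. Hence $\mathfrak c\subseteq\mathfrak a\mathbb R[z]+\mathfrak m_\xi^k$ for every $k$. Krull's intersection theorem, applied to $\mathcal O_\xi/\mathfrak a\mathcal O_\xi$, gives (3).

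(3)⇒(4). Let $u_1,\dots,u_r$ generate the ideal $(\mathfrak a:\mathfrak c)=\{v\in\mathbb Q[z]:v\mathfrak c\subseteq\mathfrak a\}$. By flatness, they also generate $(\mathfrak a\mathbb R[z]:\mathfrak c\mathbb R[z])$. By (3), this ideal is not contained in $\mathfrak m_\xi$ for any admissible root $\xi$. Take $u=u_1^2+\dots+u_r^2$.

(4)⇒(1). Work in $\mathsf H$ and assume the hypotheses of $S$. Theorem 7.8 provides coordinates $\zeta$, in a commutative $\mathbb Q$-algebra, such that $\mathfrak a$ vanishes at $\zeta$ and $u(\zeta)$ is invertible. For each equation $g$ of the conclusion we have $u(\zeta)g(\zeta)=0$, and so $g(\zeta)=0$. Theorem 7.8(c) gives the conclusion.

Finally, the $u_i$ can be computed with Gröbner bases. Tarski's procedure [20] decides whether $S$ is true and whether $u$ vanishes at an admissible root. ∎

Call an admissible root $\xi$ *simple* if $\mathfrak a\mathcal O_\xi$ is generated by polynomials with linearly independent gradients at $\xi$. Otherwise call it *multiple*.

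**Corollary 5.2.** *A true proposition whose admissible roots are all simple has a direct proof.*

*Proof.* Near an admissible root $\xi$, such generators $f_1,\dots,f_r$ are part of a system of analytic coordinates, and their common real zeros are admissible roots. Each $g\in\mathfrak c$ vanishes on these zeros, so it is an analytic combination of the $f_i$. Truncating Taylor series gives $g\in(\mathfrak a+\mathfrak m_\xi^k)\mathcal O_\xi$ for every $k$. Krull's theorem gives condition (3). ∎

### 5.2 Sylvester's Conjecture

For $n\ge2$, let $\mathrm{SL}_n$ be the following proposition.

> If $\mathrm{Tri}(abc)$, $B(axb)$, $B(cyb)$, $ay\cong cx$, $\angle cab=n\angle cay$, and $\angle acb=n\angle acx$, then $ab\cong cb$.

The angle conditions are expressed by successive points on the sides that divide each base angle into $n$ congruent parts. The Steiner-Lehmus theorem is $\mathrm{SL}_2$.

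**Corollary 5.3.** *Every $\mathrm{SL}_n$ has a direct proof.*

*Proof.* We verify $\mathrm{SL}_n$ over an arbitrary Weil algebra $W$. The case $W=\mathbb R$ shows that it is true.

Analytic functions extend to $W$ by Taylor's formula and keep their identities. Thus angles have additive measures in $W$, and the law of sines holds. Put $\varphi=\angle cay$ and $\psi=\angle acx$. The hypothesis $ay\cong cx$ becomes
$$\sin n\psi\,\sin(n\varphi+\psi)-\sin n\varphi\,\sin(n\psi+\varphi)=0.$$
With $\sigma=(\psi+\varphi)/2$ and $\delta=(\psi-\varphi)/2$, the left side equals
$$\sin\sigma\,\sin(2n-1)\delta+\sin(2n+1)\sigma\,\sin\delta=G\sin\delta,$$
where
$$G=\sin\sigma\,\Big(1+2\sum_{k=1}^{n-1}\cos2k\delta\Big)+\sin(2n+1)\sigma .$$
The residues satisfy $|\delta|<\sigma<\pi/(2n)$, and hence $\cos2k\delta>\cos 2k\sigma$ for $1\le k<n$. So, on residues,
$$G>\sin(2n-1)\sigma+\sin(2n+1)\sigma=2\sin2n\sigma\cos\sigma>0.$$
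Therefore $G$ is invertible and $\sin\delta=0$. It follows that $\delta=0$, and the law of sines gives $ab\cong cb$. ∎

This analytic proof rejects the roots of $G$ as inadmissible. Rejecting roots therefore does not force *reductio*. The other half of the conjecture also fails.

**Corollary 5.4.** *The following true proposition has no direct proof: a right triangle whose altitude on the hypotenuse is half the hypotenuse is isosceles.*

*Proof.* Place the hypotenuse between $a=(-1,0)$ and $b=(1,0)$, and the third vertex at $c=(t,1)$. The angle at $c$ is right exactly when $t^2=0$. Over the dual numbers, $t=\varepsilon$ satisfies the hypotheses, while $D(ca)-D(cb)=4\varepsilon$ is not zero. ∎

Here no root, real or imaginary, is rejected. The obstruction is that the one root is double.

## 6. No Finite Stock of Propositions Replaces Reductio

One might grant a fixed list of theorems, however they were proved, and ask only that later proofs be direct. No finite list of propositions is enough.

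For $n\ge1$, let $\Theta_n$ be the following proposition.

> Suppose that for $i=1,\dots,n$ the angle $o\,p_{i-1}q_i$ is right and $\mathrm{Col}(p_{i-1}q_ip_i)$. If $op_n\cong op_0$, then $p_1=p_0$.

The figure is a spiral in which each step is perpendicular to the radius. In particular, $\Theta_1$ says that a tangent meets its circle only at the point of contact.

**Theorem 6.1.**

(a) *Every true proposition is derivable from $\mathsf H+\Theta_n$ for some $n$.*

(b) *Let $s$ be the least power of two with $s\ge m$. Then $\Theta_n$ is derivable from $\mathsf H+\Theta_m$ if and only if $n\le s$.*

(c) *For every finite set $T$ of true propositions, some true proposition is not derivable from $\mathsf H+T$.*

For example, $\Theta_3$ implies $\Theta_4$ directly, but $\Theta_4$ does not imply $\Theta_5$. An algebraic analogue of (c) appears in [4]. We use two published results.

**Stengle's theorem** [18]. If $f\in\mathbb Q[z]$ vanishes at all real zeros of $\mathfrak a$ at which $h_1,\dots,h_r\in\mathbb Q[z]$ are nonnegative, then $f^{2e}+\sum_{k=1}^N w_kv_k^2\in\mathfrak a$ for some $e\geq1$ and $v_k\in\mathbb Q[z]$. Each $w_k$ is a positive rational times a product of some of the $h_j$.

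**Pfister's theorem** [17; 15, Ch. XI]. The *level* of a field is the least number of squares with sum $-1$, or $\infty$ if there is none. A finite level is a power of two, and every power of two is the level of a field containing $\mathbb R$.

*Proof of Theorem 6.1.* Consider the ring axiom
$$Q_n:\qquad t_1^2+\dots+t_n^2=0\ \to\ t_1=0.$$
Introduce coordinates for the figure of $\Theta_n$ as in Section 7.5. If $t_i$ is the signed distance from $p_{i-1}$ to $p_i$, then $D(op_i)=D(op_{i-1})+t_i^2$. Every sequence $t_1,\dots,t_n$ arises by erecting perpendiculars and laying off distances. Hence $\mathsf H$ proves that $\Theta_n$ is equivalent to $Q_n$ for the ring $R$ of Section 7. By the same computation, $\Theta_n$ is true, and it holds over a test ring exactly when that ring satisfies $Q_n$.

(a) Let $h$ be the product of the polynomials $h_j$ in the inequalities of the hypotheses, and let $g$ be an equation of the conclusion. Apply Stengle's theorem to $f=hg$, and evaluate at the coordinates $\zeta$ of Theorem 7.8. Each $w_k(\zeta)$ is positive, and so is a square by Lemma 7.6. Thus $Q_{N+1}$ gives $f(\zeta)^e=0$. It also implies $Q_1$, which gives $f(\zeta)=0$. Since $h(\zeta)$ is invertible, $g(\zeta)=0$. Choose $n$ large enough for every $g$ and apply Theorem 7.8(c).

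(b) A commutative ring satisfying $Q_m$ is reduced. Classically, it therefore embeds in the product of its localizations at minimal primes, which are fields. These fields satisfy $Q_m$, because $d\sum t_i^2=0$ implies $\sum(dt_i)^2=0$ and hence $dt_1=0$.

A field satisfies $Q_m$ exactly when its level is at least $m$. By Pfister's theorem these fields satisfy $Q_s$, and so does the ring. A Horn consequence of universal Horn axioms can be derived by instantiation and modus ponens alone. Hence $\mathsf H+\Theta_m$ proves $\Theta_n$ for $n\le s$.

Conversely, let $K\supseteq\mathbb R$ have level $s$, and put $A=\mathbb R+tK[[t]]$. This is a test ring, by the geometric and binomial series. Comparing lowest coefficients shows that $A$ satisfies $Q_s$, and hence $Q_m$. If $-1=a_1^2+\dots+a_s^2$ in $K$, then $t^2+\sum(ta_i)^2=0$ in $A$. So $Q_n$ fails for $n>s$, and Theorem 8.1 applies.

(c) By (a) and (b), one $\Theta_s$, with $s$ a power of two, implies every member of $T$. By (b), it does not imply $\Theta_{s+1}$. ∎

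## 7. Auxiliary Theorems

All arguments in this section take place in $\mathsf H$. The usual introduction of coordinates uses *reductio* repeatedly, so we give a development that avoids it.

### 7.1 Reading the Diagram

At each stage of a derivation we have finitely many points and lines, and finitely many $\forall$-free facts about them. Call a statement *visible* if it follows classically from these facts and $\mathsf H$. The next lemma plays the role of diagrammatic inference in [1]. The word "visibly" will mark its use.

**Lemma 7.1.** *Two points off a line are on the same side or on opposite sides. A visible statement is derivable if it is*

(a) *the negation of a $\forall$-free formula;*

(b) *$B(abc)$ or "$c$ lies on the ray $ab$", where $\mathrm{Col}(abc)$ has been derived; or*

(c) *"$a$ and $b$ are on opposite sides of $l$".*

*Proof.* Part (a) is Lemma 2.2. For betweenness in (b), the points are distinct by (a), and (a) refutes two of the three alternatives in B3. For rays, the remaining conditions are negations.

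Given $a,b\notin l$, take $e\in l$ and $a'$ with $B(aea')$. Then $a'\notin l$ by (a). By B4, $b$ is opposite to $a$ or to $a'$. In the second case $a$ and $b$ are on the same side, by (a). This proves the first assertion, and (c) follows from it and (a). ∎

Using a second line through $a$, we see that a point $x\neq a$ of the line $ab$ lies on the ray $ab$ or on the opposite ray.

A *directed line* is a line with an ordered pair of distinct marked points. Its order $p<q$ is classically defined by a quantifier-free formula, which we write in doubly negated form. Distinct points $p,q$ are comparable: by I3, $p$ differs from a marked point $a$, and we apply the preceding observation at $a$ and then at $p$. It follows from I3 and B2 that any finitely many points of the line have a common predecessor.

### 7.2 Lengths and Congruence

Let $P$ be the set of congruence classes $|ab|$ of segments. Statements about classes abbreviate statements about their representatives. Laying segments end to end defines an addition. It is well defined, commutative, and associative by C3, and cancellative by C2. Let $R\supset P$ be its group of differences, and call the elements of $P$ *positive*.

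On a directed line put $\overline{pq}=|eq|-|ep|$, where $e$ precedes both points. Passing to a common predecessor shows that this is independent of $e$. We have $\overline{pq}+\overline{qr}=\overline{pr}$, and $\overline{pq}=|pq|$ when $p<q$. By C2, the map $q\mapsto\overline{pq}$ is a bijection from the line onto $R$. Comparability gives
$$t\ne0\ \to\ t\in P\ \vee\ -t\in P.\tag{2}$$

A ray from $b$ *splits* the angle $abc$ if it contains a point between $a$ and $c$. For a given ray, this is derivable whenever it is visible, by Lemma 7.1(b) and (c).

**Lemma 7.2.**

(a) *Supplements of congruent angles are congruent. Hence vertical angles are congruent, an angle congruent to a right angle is right, and perpendicular lines form four right angles.*

(b) *(ASA) Triangles that agree in a side and its two adjacent angles are congruent.*

(c) *If an angle is split into two parts, then any congruent angle can be split into parts congruent to them. Conversely, angles split into respectively congruent parts are congruent.*

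(d) *If $p,p'$ are on opposite sides of the line $ab$, with $ap\cong ap'$ and $pab\cong_ap'ab$, then $pp'\perp ab$.*

*Proof.* (a) Let $abc\cong_aa'b'c'$, $B(abd)$, and $B(a'b'd')$. By C2 we may assume that $ba,bc,bd$ are congruent to $b'a',b'c',b'd'$. Then $ad\cong a'd'$. Apply SAS at the angles $abc$, $dac$, and $bdc$ in turn.

(b) Let triangles $abc$ and $a'b'c'$ agree in $ab$ and its adjacent angles. Take $c''$ on the ray $a'c'$ with $a'c''\cong ac$. By SAS and C5, $c''$ lies on the ray $b'c'$. By E1, $c''=c'$.

(c) Let $B(adc)$ and $abc\cong_aa'b'c'$, with corresponding arms congruent. The two triangles are congruent by SAS. Lay off $a'd'\cong ad$ on the ray $a'c'$. Visibly $B(a'd'c')$, so $d'c'\cong dc$ by cancellation. SAS at $a$ and at $c$ gives the congruence of the parts.

For the converse, copy the first angle onto the initial arm of the second, on the same side, and split the copy as just shown. By C5 the two splitting rays coincide. By C5 again, so do the terminal arms.

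(d) Let $f$ be the point of the line $ab$ between $p$ and $p'$. By SAS the hypotheses also hold with $a$ and $b$ exchanged. So by I3 we may assume $f\ne a$. Then $f$ lies on the ray $ab$ or its opposite, and $paf\cong_ap'af$ by C4 or (a). SAS gives $pfa\cong_ap'fa$. ∎

### 7.3 Perpendiculars and Projections

**Lemma 7.3.** *If $l\parallel m$ and $k\perp l$, then $k\perp m$. Parallelism is an equivalence relation. Through every point there is exactly one perpendicular and exactly one parallel to a given line.*

*Proof.* For $p\notin l$, axioms C5 and C2 produce a point $p'$ as in Lemma 7.2(d), and so a perpendicular from $p$. Thus right angles exist, and C5 erects a perpendicular at any point of a line.

When $l\ne m$, the first assertion follows from E3 and Lemma 7.2(a). In general, take a common perpendicular of $l$ and $m$, and erect a perpendicular to it at a point preceding both feet. This *third parallel* is visibly distinct from $l$ and $m$, and we apply the distinct case twice. Transitivity of parallelism follows.

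Now let $p$ be arbitrary. By I2 and I3 there is $a\in l$ with $a\ne p$. Construct a parallel to $l$ at distance $2|ap|$. It visibly misses $p$, and the perpendicular to it from $p$ is perpendicular to $l$. Erecting a further perpendicular at $p$ gives a parallel to $l$.

For both uniqueness claims, it suffices to show that parallels $k,k'$ through $p$ coincide. Erect $m\perp k$ at $p$. Then $m\perp k'$, with vertex $p$ by E1. By E2 and C5, the rays of $k$ and $k'$ on one side of $m$ coincide. Now use I1. ∎

Every point therefore has a unique *foot* on every line. For a directed line $L$, let $x_L(p,q)\in R$ be the signed distance from the foot of $p$ to the foot of $q$.

In a triangle with a right angle, the other two angles are called *acute*. For acute $\alpha$ and $r\in P$, lay off $r$ on one arm of $\alpha$ and drop a perpendicular to the other. Let $\cos_\alpha(r)\in P$ be the distance from the vertex to the foot.

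**Lemma 7.4.** *The map $\cos_\alpha$ depends only on the congruence class of $\alpha$. It is an additive bijection of $P$, and so extends to $R$. Suppose that directed lines $L,M$ cross, and their forward rays form the acute angle $\alpha$. Then every parallel to $L$, suitably directed, crosses $M$ at the angle $\alpha$, and*
$$x_L(p,q)=\cos_\alpha(\overline{pq})\qquad\text{for all }p,q\in M.\tag{3}$$

*Proof.* Let triangles $abc$ and $a'b'c'$ have right angles at $c,c'$, congruent hypotenuses, and congruent angles at $a,a'$. Lay off $a'c''\cong ac$ on the ray $a'c'$. By SAS the angle $a'c''b'$ is right, so $c''=c'$ by uniqueness of feet. Thus $\cos_\alpha$ is well defined.

It is injective by E2 and ASA. For surjectivity, erect a perpendicular at any point of the first arm. It is parallel to the perpendicular at the vertex, which the line of the second arm crosses. By E3 it meets that line, visibly on the second arm itself.

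Let $L'\parallel L$. By E3, $L'$ meets $M$. Direct $L'$ toward the same side of $M$ as $L$. We claim that it makes the angle $\alpha$ with $M$, and that $x_{L'}(p,q)=x_L(p,q)$ for $p<q$ on $M$. Passing through a third parallel, we may assume $L\ne L'$. The angles are then congruent by E3 and vertical angles. The four feet of $p$ and $q$ form a visibly nondegenerate rectangle. Applying E3 and ASA along a diagonal shows that its opposite sides are congruent. The signs visibly agree, which proves the claim.

Taking $L'$ through $p$ gives (3) for $p<q$. Three successive points of $M$ now show that $\cos_\alpha$ is additive. A common predecessor of $p$ and $q$ gives (3) in general. ∎

The next identity is the one Hilbert uses to prove Pascal's theorem [8]. His argument uses inscribed angles, whose treatment by cases is unavailable here.

**Lemma 7.5.** *For acute angles $\alpha$ and $\beta$, we have $\cos_\alpha\cos_\beta=\cos_\beta\cos_\alpha$.*

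*Proof.* Let $|ab|=r$. Draw rays from $a$ at angles $\alpha$ and $\beta$ to $ab$, on opposite sides, and let $c$ and $d$ be the feet of $b$ on them. Extend $bc$ and $bd$ by their own lengths to $b'$ and $b''$. By SAS, $ab'\cong ab\cong ab''$, the angle $cab'$ is $\alpha$, and the angle $dab''$ is $\beta$.

The ray $ab$ splits $cad$. Apply Lemma 7.2(c) to $cad\cong_adac$. This gives a splitting ray $ae$ for which $dae$ is $\alpha$ and $eac$ is $\beta$. Each of the angles $eab'$ and $b''ae$ is then split into the parts $\beta$ and $\alpha$, so they are congruent. The points $b',b''$ are visibly on opposite sides of the line $L=ae$. By Lemma 7.2(d), they have the same foot on $L$.

Direct $L$ from $a$ to $e$, and write $x(p)=x_L(a,p)$. As in the proof of surjectivity above, the lines $bc$ and $bd$ cross $L$ at acute angles. By (3), projection from them preserves midpoints. Hence
$$2\cos_\beta\cos_\alpha r=2x(c)=x(b)+x(b')=x(b)+x(b'')=2x(d)=2\cos_\alpha\cos_\beta r.$$
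By additivity, the two composites agree at $2r$.

It remains to show that every length is a double. Given $u,v\in P$, take a right triangle with legs $u,v$ and respective adjacent acute angles $\gamma,\gamma'$. Then
$$\cos_{\gamma'}\cos_\gamma^{-1}(u)=v.\tag{4}$$
This map is additive, so choosing $u$ to be a double shows that $v$ is one. ∎

### 7.4 Multiplication

Fix a unit length $1$.

**Lemma 7.6.** *The group $R$ is a commutative $\mathbb Q$-algebra in which $\cos_\alpha(r)=r\cos_\alpha(1)$. Positive elements are closed under products, are invertible, and have unique positive square roots. Every $t\neq0$ is invertible. The Pythagorean theorem holds.*

*Proof.* For $v\in P$, let $g_v$ be the map in (4) that takes $1$ to $v$, and define $vw=g_v(w)$. If $g$ is any composite of maps $\cos_\alpha^{\pm1}$, then Lemma 7.5 gives
$$g(w)=gg_w(1)=g_wg(1)=w\,g(1).$$
The choices $g=g_v$, $g=g_ug_v$, and $g=\cos_\alpha$ give commutativity, associativity, and the stated formula. Distributivity and inverses follow because $g_v$ is an additive bijection of $P$. The product extends to differences. By (2), every $t\ne0$ is invertible.

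Let $abc$ have a right angle at $c$, and let $f$ be the foot of $c$ on $ab$. Visibly $B(afb)$. For the angle $\alpha$ at $a$, we have $|ac|=|ab|\cos_\alpha(1)$ and $|af|=|ac|\cos_\alpha(1)$. So $|ac|^2=|ab||af|$. Similarly $|bc|^2=|ab||fb|$. Adding gives the Pythagorean theorem.

For $r\in P$, take $B(ofq)$ with $|of|=r+1+r^{-1}$ and $|fq|=2$. By E4, the perpendicular at $f$ contains a point $p$ with $op\cong oq$. Visibly $p\ne f$, and $|fp|^2=4(1+r)^2/r$. Hence $r$ has a positive square root. It is unique, because $(u-v)(u+v)=0$ implies $u=v$ when $u+v$ is invertible. ∎

### 7.5 Coordinates

**Lemma 7.7.** *Given directed lines $M_1,\dots,M_k$, there are perpendicular axes whose coordinate map from points to $R^2$ is injective and has the following property. For each $j$ there is a vector $w_j$, with invertible components and $w_j\cdot w_j=1$, such that*
$$q-p=\overline{pq}\,w_j\qquad\text{for all }p,q\in M_j.\tag{5}$$

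*Proof.* Fix an origin $o$. Choose $v_j$ at unit distance from $o$ on the parallel to $M_j$ through $o$.

Construct $k+1$ pairs of perpendicular lines through $o$, with all $2k+2$ lines distinct. To do so, take a right angle with $o$ on one arm, join $o$ to $k+1$ distinct points of the other arm, and erect perpendiculars at $o$. These lines carry $4k+4$ pairwise distinct points at unit distance from $o$. By repeated use of I3, each $v_j$ is distinct from all of these points with at most one exception. So for some pair $X,Y$, all four unit points are distinct from every $v_j$.

Direct $X$ and $Y$, and give $p$ the coordinates $(x_X(o,p),x_Y(o,p))$. Points with equal coordinates lie on the same two distinct perpendiculars, and so are equal by E1.

Each axis crosses the parallel to $M_j$ through $o$, and so meets $M_j$ by E3. Dropping a perpendicular from another point of $M_j$ to that axis gives a visibly nondegenerate right triangle. Thus the crossing is at an acute angle. Equation (3) and Lemma 7.6 give (5), with $w_j=(\pm\cos_\alpha(1),\pm\cos_\beta(1))$ for the two crossing angles $\alpha,\beta$.

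Finally, form a right triangle whose hypotenuse is a unit segment of $M_j$ and whose legs are parallel to the axes. By Lemma 7.4, its legs are $\cos_\alpha(1)$ and $\cos_\beta(1)$. So $w_j\cdot w_j=1$. ∎

**Theorem 7.8.** *Let $S$ be a true proposition, and let $u\in\mathbb Q[z]$ vanish at no admissible root. From the hypotheses of $S$, the theory $\mathsf H$ proves that there is a tuple $\zeta$ in $R$ such that:*

(a) *the equations and inequalities of the hypotheses hold at $\zeta$;*

(b) *$u(\zeta)$ is invertible;*

(c) *if the equations of the conclusion hold at $\zeta$, then the conclusion holds.*

*Proof.* By Tarski's theorem [20], a universal sentence true in the ordered field $\mathbb R$ holds in every real closed field, and hence in every ordered field. Thus the conclusion of $S$ is visible. In particular, the conditions of distinctness and noncollinearity that it entails are derivable.

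For each angle $abc$ in $S$, take points $a',c'$ on its arms at unit distance from $b$. Apply Lemma 7.7 to the following lines:

- the line $ab$ of each formula $\mathrm{Col}(abc)$ or $B(abc)$ in $S$;
- the lines of all segments in its congruences;
- the lines $ba$, $bc$, and $a'c'$ for each of its angles.

Let $\zeta$ consist of the coordinates and the values $\rho_{abc}=|ba||bc|$. By (5), $D(pq)=|pq|^2$ for distinct points on these lines. We show that each basic formula in $S$ is equivalent to its equations.

*Equality.* This is the injectivity of the coordinate map.

*Collinearity.* If $c$ lies on the line $ab$, then $[abc]=0$ by (5). Conversely, suppose $[abc]=0$. By (5), some point $c^*$ of the line has the same first coordinate as $c$. Subtracting $[abc^*]=0$ gives $(b_1-a_1)(c_2-c_2^*)=0$. The first factor is invertible, so $c=c^*$.

*Betweenness.* Each such formula in $S$ is visible. By Lemma 7.1(b), it is therefore equivalent to collinearity.

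*Segments.* Use $D(pq)=|pq|^2$ and the uniqueness of positive square roots.

*Angles.* By (5), $|a'c'|^2=2-2\langle abc\rangle/\rho_{abc}$. So the equation for $abc\cong_adef$ is equivalent to $a'c'\cong d'f'$. This follows from the angle congruence by SAS.

Conversely, suppose $a'c'\cong d'f'$. Let $m$ be the foot of $b$ on $a'c'$, and $n$ the foot of $e$ on $d'f'$. Each foot is visibly between the endpoints. By Pythagoras, $|a'm|^2=1-|bm|^2=|mc'|^2$, so $m$ is a midpoint. Likewise $n$ is a midpoint. Hence $a'm\cong d'n$, and Pythagoras gives $bm\cong en$. SAS at the right angles gives $ba'c'\cong_aed'f'$. SAS at these angles gives $abc\cong_adef$.

This proves (c) and the equations in (a).

The value of a fixed polynomial at $\zeta$ is the difference of two lengths obtained by a finite construction. Add that construction to the figure. In every classical model, $\zeta$ solves the equations and inequalities of the hypotheses in an ordered field. By Tarski's theorem, $u(\zeta)\ne0$ is therefore visible, and so derivable. Lemma 7.6 gives (b).

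In the same way, each polynomial in an inequality of the hypotheses is nonzero at $\zeta$, and its negative is not in $P$. It is positive by (2). ∎

## 8. Models over Local Rings

**Theorem 8.1.** *For every test ring $A$, there is a Kripke model of $\mathsf H$ in which a true proposition is valid if and only if it holds over $A$.*

*Proof.* The model has two nodes. The upper node is the real plane. At the lower node, the points are the elements of $A^2$, and the lines are the sets $a+Aw$ with $w\cdot w=1$. Equality and incidence have their literal meanings. Betweenness and the congruences are given by the table in Section 3.2. This makes sense because positive elements have unique positive square roots. The transition map takes residues.

A negation holds at the lower node exactly when the negated formula fails for the residues. In particular, $a\ne b$ means that the residues differ. Then $|ab|=\sqrt{D(ab)}$ is invertible, $w=(b-a)/|ab|$ is a unit vector, and $a+Aw$ is the only line through $a$ and $b$. It consists of the points $c$ with $[abc]=0$. So every basic formula has the meaning given in the table, which proves the assertion about propositions.

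It remains to check the axioms at the lower node.

*Incidence and order.* We have just verified I1. Axioms I2, I3, and B1–B3 follow by parametrizing lines and comparing residues. For B4, write the line as the zero set of an affine function $f$ whose value at each point off the line is invertible. If $f(a)$ and $f(c)$ have opposite signs, then
$$a+\frac{f(a)}{f(a)-f(c)}(c-a)$$
lies on the line and between $a$ and $c$.

*Congruence.* Segments are congruent when their lengths agree, and angles when their cosines agree. This gives C1 and C4. The ray $ab$ consists of the points $a+tw$ with $t$ positive, and such a point is at distance $t$ from $a$. This gives C2 and C3. The unit vectors making an angle of cosine $\kappa$ with $w$ are $\kappa w\pm\sqrt{1-\kappa^2}\,w^\perp$, where $1-\kappa^2$ is positive. This gives C5. The law of cosines gives C6.

*Euclid's assumptions.* The direction vectors of crossing lines have invertible determinant, which gives E1. Right angles have cosine $0$, which gives E2. Parallels have the same direction vector up to sign. A line crossing one therefore meets the other, and alternate angles have equal cosines. This gives E3. Finally, E4 asks for a root of $t^2+2\lambda t-\mu$ with $\mu$ positive, and $\lambda^2+\mu$ has a square root. ∎

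**Remark 8.2.** Theorems 5.1 and 6.1 remain true if $\mathsf H$ is enlarged by any sentences valid in all these models. Examples are all negated sentences true in the real plane, and all instances of $\neg\varphi\vee\neg\neg\varphi$. Allowing case distinctions on negative conditions therefore does not change the criterion.

**Remark 8.3.** Axiom E1 cannot be omitted. Replace the lower node by real points carrying labels in $\mathbb Z/2$. Call two segments congruent when their lengths and the sums of their endpoint labels agree. Let incidence, betweenness, and angle congruence ignore labels. Label sums add along a line and around a triangle, so all axioms except E1 hold. But $\mathrm{SL}_2$ fails in an isosceles triangle in which just $c$ and $y$ have label $1$.

## 9. Conclusion

For Horn theorems and the axioms $\mathsf H$, the criterion that Sylvester sought exists and is decidable. It depends on the local structure of the admissible roots, and the rejected roots are irrelevant. The Steiner-Lehmus theorem passes the test, while the uniqueness of the point of contact of a tangent does not. No finite stock of propositions removes all such failures.

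Any such criterion is relative to the axioms granted. For instance, Tarski's five-segment and identity axioms imply that $d=c$ whenever $B(abc)$, $ad\cong ac$, and $bd\cong bc$. This tangency statement fails over the dual numbers, at $a=(-2,0)$, $b=(-1,0)$, $c=(0,0)$, $d=(0,\varepsilon)$. So his system assumes something that is indirect in $\mathsf H$. Our criterion also does not cover existence theorems, and unlike [10] it uses the parallel postulate. We leave open the corresponding criterion for absolute geometry.
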